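\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathsf M}
\newcommand{\Mr}{\mathsf M^{\mathrm{rand}}}
\newcommand{\Mb}{\mathsf M^{\mathrm{best}}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\Load}{\operatorname{load}}

\title{The Leading Constant in the Worst-Case Maximum Load\\
of Linear Hashing Is One Only over \(\F_2\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a prime power \(q\), and hash a set \(S\) of \(n=q^\ell\) vectors into
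\(n\) bins by a linear map \(h:\F_q^u\to\F_q^\ell\). For \(q=2\) and uniformly
random \(h\), Bshouty proved that the worst-case expected maximum load agrees
with that of fully independent hashing through the second-order term. We show
that over every other finite field the agreement already fails in the leading
term. There is a constant \(c_q\) such that, as \(\ell\to\infty\) with
\(u\ge\ell+\log_q\ell\), some set \(S\) has maximum load at least
\[
 (c_q-o(1))\frac{\ln n}{\ln\ln n}
\]
under \emph{every} linear map, while every set \(S\) has expected maximum load
at most \((c_q+o(1))\ln n/\ln\ln n\) under a random one. We identify \(c_q\)
with a density exponent of higher-rank Kakeya sets. It satisfies \(c_2=1\) and
\[
 \max\left\{\frac{q-1}{\log_2q},\ \frac{q-1}{\ln q}-1\right\}
 \le c_q\le\frac{q-1}{\ln q}.
\]
Thus \(c_3>1.26\), \(c_4\ge1.5\) and \(44.9<c_{256}<46\). The exact value for
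\(q\ge3\) remains open.

We give two further results for random maps. When
\((\ln\ell)^2\le q\le\ell/(\ln\ell)^2\), the worst-case expected maximum load
is given through second order by the fully independent formula with \(q\ell\)
in place of \(\ln n\). For fixed \(q\), fixed \(0<\tau\le1/2\) and large
\(\ell\), the average load needed to guarantee, with probability \(4/5\), that
all loads are within a factor \(1\pm\tau\) of the average is
\(\Theta(q\ell/\tau^2)\), with absolute implied constants.
\end{abstract}
\newpage
\tableofcontents

\section{Introduction}

The slowest lookup in a chained hash table is governed by its fullest bin.
Linear maps are among the simplest hash functions, and over \(\F_2\) they are
now known to balance the bins almost exactly as well as a random function. This
note asks whether that is a property of linear maps or a property of \(\F_2\).

Let \(q\) be a prime power, let \(n=q^\ell\), and let \(S\subseteq\F_q^u\) be a
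set of {\it keys}. For a linear map \(h:\F_q^u\to\F_q^\ell\) and a {\it bin}
\(y\in\F_q^\ell\), put
\[
 \Load_h(y):=|h^{-1}(y)\cap S|,
 \qquad
 \M(S,h):=\max_y\Load_h(y).
\]
We consider two worst-case quantities,
\[
 \Mr_q(\ell):=\sup_{u,\ |S|=n}\E_h[\M(S,h)],
 \qquad
 \Mb_q(\ell):=\sup_{u,\ |S|=n}\ \min_h\M(S,h).
\]
In the first, \(h\) is a uniformly random linear map. In the second, the linear
map is chosen after the keys are known, so \(\Mb_q(\ell)\le\Mr_q(\ell)\). The
benchmark for both is the expected maximum load of a fully independent hash
function, which is
\begin{equation}
\label{eq:independent}
 \left(1+(1+o(1))\frac{\ln\ln\ln n}{\ln\ln n}\right)\frac{\ln n}{\ln\ln n}.
\end{equation}

\subsection{Earlier bounds for linear maps}

Alon, Dietzfelbinger, Miltersen, Petrank and Tardos~\cite{ADMPT} proved that
\(\Mr_2(\ell)=O(\ln n\ln\ln n)\). At the opposite extreme \(q=n\), they found
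key sets with expected maximum load \(\Omega(n^{1/3})\). Jaber, Kumar and
Zuckerman~\cite{JKZ} reduced the binary bound to \(O(\ln n/\ln\ln n)\).
Bshouty~\cite{Bshouty} then optimized their potential argument and showed that
\(\Mr_2(\ell)\) is at most \eqref{eq:independent}. Neither of his two terms can
be lowered, because linearly independent keys are hashed independently.

Kumar and Mon~\cite{KM} obtained the order \(O_q(\ln n/\ln\ln n)\) over every
fixed field, together with a Furstenberg-set estimate whose exponent is linear
in \(q\); we quote their results from~\cite{Lund}. This leaves open whether
Bshouty's theorem extends to \(\F_q\). We know of no earlier example, over a
fixed field, with leading constant larger than one.

Kakeya sets entered the subject through the upper bounds of Dhar and
Dvir~\cite{DD}. Bakshi, Conway, Koml\'os, Kuszmaul and Westover~\cite{BCKKW}
used arithmetic Kakeya sets to prove a lower bound, valid for every seed, for
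the different family \(((sx+t)\bmod p)\bmod n\). Our lower bound has the same
general plan, but it needs a reduction that loses nothing in the leading
constant.

\subsection{Our result and comparison with full independence}

For \(b\ge r\ge1\), a set \(K\subseteq\F_q^b\) is a {\it Kakeya set of rank
\(r\)} if it contains a translate of every \(r\)-dimensional subspace. Write
\(\delta(K):=|K|/q^b\) for its density, and define
\begin{equation}
\label{eq:kappa}
 \kappa_q:=\sup_{b,r,K}\ \frac{q^r}{b}\ln\frac1{\delta(K)},
 \qquad
 c_q:=\frac{\kappa_q}{\ln q},
\end{equation}
where the supremum is over all such sets. Our main result
(Theorem~\ref{thm:every} and Corollary~\ref{cor:constant}) is that, for every
fixed \(q\),
\[
 \Mb_q(\ell)=(c_q+o(1))\frac{\ln n}{\ln\ln n}
 \qquad\text{and}\qquad
 \Mr_q(\ell)=(c_q+o(1))\frac{\ln n}{\ln\ln n}.
\]
We also locate \(c_q\) in an interval of length at most one, and show that
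\(c_q>1\) whenever \(q\ge3\). Some values follow.
\[
\begin{array}{c|ccccc}
 q&2&3&4&16&256\\ \hline
 \text{lower bound on }c_q&1&1.26&1.50&4.41&44.98\\
 \text{upper bound on }c_q&1&1.83&2.17&5.42&45.99
\end{array}
\]

Bshouty's theorem therefore extends to no other finite field, even in its
leading term. The excess is not caused by rare bad maps, and rehashing does not
remove it, since one key set defeats all linear maps at once. The result also
applies to binary keys. The \(\F_4\)-linear maps form a universal family of
binary linear maps with half the usual seed length, and on our key set each of
them has at least \(3/2-o(1)\) times the fully independent maximum load.

\subsection{The case of \(m\) keys and growing fields}

For random maps we obtain bounds that are uniform in \(q\). Let \(q\ge3\), let
there be \(m=\lambda n\) keys, and define \(L\) by \(Le^L=q\ell/\lambda\).
Whenever \(1\le L\le\ell/4\), the worst-case expected maximum load is
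\(\Theta(q\ell/L)\), with absolute constants. If \(m=n\) and
\((\ln\ell)^2\le q\le\ell/(\ln\ell)^2\), an explicit key set meets our upper
bound in two terms:
\[
 \Mr_q(\ell)=\left(1+\frac{\ln\ln(q\ell)+O(1)}{\ln(q\ell)}\right)
 \frac{q\ell}{\ln(q\ell)}.
\]
This is \eqref{eq:independent} with \(q\ell\) in place of \(\ln n\). In this
range the worst key set behaves as if the table had \(e^{q\ell}\) bins.

\subsection{Two-sided bounds in the dense regime}

Call \(h\) {\it \(\tau\)-balanced} if every load lies between
\((1-\tau)\lambda\) and \((1+\tau)\lambda\). Improving on~\cite{DD,JKZ},
Lund~\cite{Lund} showed that \(\lambda\ge C_q\ell/\tau^2\) makes a random map
\(\tau\)-balanced with constant probability. His lower bound for fixed \(q\)
holds for every map and reaches average loads of order \(\ell\ln q/\tau^2\).
For primes \(q\) of order \(\ell\), he also used complements of Kakeya sets to
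force an empty bin at average load of order \(q\ell\).

We determine the joint dependence on \(q\) and \(\tau\) for random maps. For
fixed \(q\), fixed \(0<\tau\le1/2\) and large \(\ell\), the threshold for
success probability \(4/5\) lies between \((q-1)\ell/(4\tau^2)\) and
\(400(q-1)\ell/\tau^2\).

\subsection{Organization}

Section~\ref{sec:kakeya} collects the facts about \(\kappa_q\) that we need.
Section~\ref{sec:load} proves the upper bound and then constructs the key set,
which is the main step. Appendix~\ref{app:growing} treats \(m\) keys and growing
fields, and Appendix~\ref{app:dense} treats the dense regime.

\section{The Kakeya constant}
\label{sec:kakeya}

We first turn the definition of \(\kappa_q\) into an entropy inequality. It will
be used in both directions: explicit examples give lower bounds on
\(\kappa_q\), and the fullest bin gives an upper bound on the load. The constant
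is finite by the following theorem of Kopparty, Lev, Saraf and Sudan, which is
proved by the polynomial method.

\begin{lemma}[{Size of Kakeya sets \cite[Theorem 1]{KLSS}}]
\label{lem:klss}
If \(b\ge r\ge1\) and \(K\subseteq\F_q^b\) is a Kakeya set of rank \(r\), then
\[
 \delta(K)\ge\bigl(1+(q-1)q^{-r}\bigr)^{-b}.
\]
\end{lemma}

A {\it flat} is a translate of a subspace. A Kakeya set of rank \(r\) contains a
translate of every flat of dimension at most \(r\). By projecting to the
factors, we see that its Cartesian powers are again Kakeya sets of rank \(r\).

\subsection{An entropy inequality}

For a random vector \(X\in\F_q^\ell\) with law \(p\), let
\[
 D(X):=\E\left[\ln\bigl(q^\ell p(X)\bigr)\right]\ge0
\]
be its relative entropy with respect to the uniform law. The next proof combines
two known devices. One is the passage between entropies and typical sets, used
for arithmetic Kakeya problems in~\cite{GR}. The other is the random rotation
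trick, which is used in~\cite{KLSS} and credited there to Tao and Ruzsa.

\begin{lemma}[Total bias along a flat]
\label{lem:entropy}
Let \(\ell,r\ge1\), let \(A\) be a uniformly random \(\ell\times r\) matrix over
\(\F_q\), and let \(f:\F_q^{\ell\times r}\to\F_q^\ell\) be any function. Then
\[
 \sum_{t\in\F_q^r}D\bigl(f(A)-At\bigr)\le\kappa_q\ell.
\]
\end{lemma}

\begin{proof}
Let \(\Delta\) be the left-hand side, and let \(p_t\) be the law of \(f(A)-At\).
Fix \(\varepsilon>0\), let \(N\) be large, and put \(b:=\ell Nq^r\). Split the
coordinates of \(\F_q^b\) into blocks of length \(\ell\), indexed by the pairs
\((i,s)\) with \(1\le i\le N\) and \(s\in\F_q^r\). A uniformly random
\(b\times r\) matrix \(\mathbf A\) splits accordingly into independent copies
\(A_{i,s}\) of \(A\). Define \(y\in\F_q^b\) by
\[
 y_{i,s}:=f(A_{i,s})-A_{i,s}s.
\]
For fixed \(t\), the blocks of \(y-\mathbf At\) are independent, and block
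\((i,s)\) has law \(p_{s+t}\). Let \(P_t\) be this product law, and put
\[
 K_t:=\left\{z\in\F_q^b:\ q^bP_t(z)\ge e^{N(\Delta-\varepsilon)}\right\}.
\]
Since \(P_t\) has total mass one, \(\delta(K_t)\le e^{-N(\Delta-\varepsilon)}\).

The variable \(\ln(q^bP_t(y-\mathbf At))\) is a sum of \(N\) independent,
identically distributed, bounded variables of mean \(\Delta\). By the law of
large numbers, with probability tending to one we have \(y-\mathbf At\in K_t\)
for all \(q^r\) values of \(t\). The matrix \(\mathbf A\) has rank \(r\) with
probability tending to one, and given this its column space is uniformly
distributed. Hence, for large \(N\), the set \(K':=\bigcup_tK_t\) contains a
translate of at least half of the \(r\)-dimensional subspaces.

Let \(R:=\lceil br\log_2q\rceil+1\), and let \(K\) be the union of the images of
\(K'\) under \(R\) independent uniformly random invertible linear maps. A fixed
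\(r\)-dimensional subspace has no translate in \(K\) with probability at most
\(2^{-R}<q^{-br}\). There are at most \(q^{br}\) such subspaces, so some choice
of the maps makes \(K\) a Kakeya set of rank \(r\). Therefore
\[
 \kappa_q\ge\frac{q^r}{b}\ln\frac1{\delta(K)}
 \ge\frac{N(\Delta-\varepsilon)-\ln(Rq^r)}{\ell N}.
\]
Here \(R=O(N)\). Let \(N\to\infty\), and then \(\varepsilon\to0\).
\end{proof}

\subsection{Two quadratic examples}

We apply the lemma with \(\ell=1\) to two quadratic forms. The first gives the
parabola behind the classical small Kakeya sets~\cite{MT,SS,KLSS}. For \(q=3\),
the resulting bound also follows from \cite[Theorem 8]{KLSS}. The second is the
norm form, whose graph is the affine part of an elliptic quadric.

\begin{proposition}[Bounds on the Kakeya constant]
\label{prop:kappa}
For every prime power \(q\),
\[
 \max\{(q-1)\ln2,\ q-1-\ln q\}\le\kappa_q\le q-1.
\]
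\end{proposition}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:klss} and \(\ln(1+x)\le x\).

Take \(\ell=r=1\) and \(f(a)=a^2\). The fiber of \(a\mapsto a^2-at\) through
\(a\) is \(\{a,t-a\}\), and it has two elements unless \(t=2a\). Thus
Lemma~\ref{lem:entropy} gives
\[
 \kappa_q\ge\sum_t\frac1q\sum_a\ln|\{a,t-a\}|=(q-1)\ln2.
\]

Now take \(\ell=1\) and \(r=2\). Identify the space of row vectors \(a\) with
\(\F_{q^2}\), and let \(f(a)=\Nm(a):=a^{q+1}\). The trace form is nondegenerate,
so for each \(t\) there is \(w_t\in\F_{q^2}\) such that the functional
\(a\mapsto at\) equals \(a\mapsto aw_t^q+a^qw_t\). Hence
\begin{equation}
\label{eq:norm}
 \Nm(a)-at=\Nm(a-w_t)-\Nm(w_t).
\end{equation}
The norm takes the value zero once and each nonzero value of \(\F_q\) exactly
\(q+1\) times. For uniform \(a\) and every \(t\), it follows that
\[
 D(\Nm(a)-at)=\frac1{q^2}\ln\frac1q+\frac{q^2-1}{q^2}\ln\left(1+\frac1q\right).
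\]
Sum over the \(q^2\) values of \(t\) and use \(\ln(1+1/q)\ge1/(q+1)\). This
gives \(\kappa_q\ge q-1-\ln q\).
\end{proof}

\section{The maximum-load bounds}
\label{sec:load}

We now show that \(\kappa_q\) determines the maximum load. The upper bound is a
short consequence of Lemma~\ref{lem:entropy}. For the lower bound we sort the
possible kernels into types, build a sparse set for each type, and take the
union.

\subsection{Upper bound for a random map}

The parameter \(\beta\) below plays the role of the base of the exponential
potential in~\cite{JKZ,Bshouty}. As in~\cite{Bshouty}, we tune it to the target
load.

\begin{proposition}[Load of an adaptively chosen bin]
\label{prop:upper}
Let \(S\subseteq\F_q^u\) have size \(\lambda n\), where \(n=q^\ell\), and let
\(h:\F_q^u\to\F_q^\ell\) be a uniformly random linear map. Let \(y(h)\) be a bin
that depends arbitrarily on \(h\). Then, for every \(\beta>0\),
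\[
 \E\bigl[\Load_h(y(h))\bigr]\ln\beta\le\kappa_q\ell+\lambda(\beta-1).
\]
\end{proposition}

\begin{proof}
If \(X\in\F_q^\ell\) has law \(p\), then Jensen's inequality gives
\[
 \Pr[X=0]\ln\beta-D(X)
 =\E\left[\ln\frac{\beta^{\mathbf 1[X=0]}}{np(X)}\right]
 \le\ln\frac{n-1+\beta}{n}
 \le\frac{\beta-1}{n}.
\]
Apply this to \(X=y(h)-h(x)\) and sum over \(x\in S\). The probabilities add up
to \(\E[\Load_h(y(h))]\). The relative entropies add up to at most
\(\kappa_q\ell\), by Lemma~\ref{lem:entropy} with \(r=u\) and the nonnegativity
of the terms with \(x\notin S\).
\end{proof}

Choose the fullest bin, with \(\lambda=1\) and \(\beta=\ell/\ln\ell\). For fixed
\(q\), we obtain
\begin{equation}
\label{eq:upper}
 \Mr_q(\ell)\le\frac{\kappa_q\ell+\ell/\ln\ell}{\ln\ell-\ln\ln\ell}
 =(\kappa_q+o(1))\frac{\ell}{\ln\ell}.
\end{equation}

\subsection{The setting for the lower bound}

The idea is to cut a coset of the kernel into \(r\)-dimensional flats and to
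give each of \(J\) flats its own block of coordinates. One translation can then
move all \(J\) flats into a Kakeya set \(K\), each in its own block. The
simplest key set of this kind consists of all vectors that have some block in
\(K\). Its density is about \(J\delta(K)\), and the factor \(J\) costs half of
the leading constant.

To avoid this loss, each vector must determine the one block in which it is
tested, and the rule must work for every kernel. We use a short header for this
purpose. If the kernel varies enough on the header, then the header names the
block. Otherwise the header selects a random rule, and there are too many
independent rules for any kernel to avoid all of them.

Fix \(q\), \(0<\rho<\kappa_q\) and \(0<\eta<1\). By \eqref{eq:kappa}, there is a
Kakeya set \(K_0\subseteq\F_q^{b_0}\) of some rank \(r\) with
\(\delta(K_0)\le\exp(-\rho b_0/q^r)\). In the rest of the construction \(\ell\)
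is large, and implied constants may depend on these choices. Let \(b\) be the
least multiple of \(b_0\) with \(b\ge(1+\eta)q^r\ln\ell/\rho\). Then
\(K:=K_0^{b/b_0}\subseteq\F_q^b\) is a Kakeya set of rank \(r\), and
\[
 \delta:=\delta(K)\le\ell^{-1-\eta}.
\]
Let \(J:=\lfloor(1-\eta)\ell/b\rfloor\), and let \(k\) be the least integer with
\(q^{k-r}\ge4J\). Thus
\begin{equation}
\label{eq:parameters}
 Jq^r=\left(\frac{1-\eta}{1+\eta}\rho+o(1)\right)\frac{\ell}{\ln\ell},
 \qquad
 q^k=O\left(\frac{\ell}{\ln\ell}\right).
\end{equation}
Put \(s:=k+\lceil2\log_q\ell\rceil\), and write
\[
 \F_q^{\ell+k}=\F_q^s\times Z.
\]
We call \(w\) the {\it header} of the vector \((w,z)\). Since
\(\dim Z=\ell-O(\ln\ell)\), for large \(\ell\) we have
\begin{equation}
\label{eq:room}
 \dim Z>Jb+q^{k-r}.
\end{equation}

Let \(V\le\F_q^{\ell+k}\) be a \(k\)-dimensional subspace. Let \(W\le\F_q^s\) be
the space of its headers, and let \(V':=\{z:(0,z)\in V\}\). The {\it type} of
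\(V\) is \(d:=\dim V'\), so that \(\dim W=k-d\). We say that a set {\it catches}
\(V\) if it has at least \(Jq^r\) points in some coset of \(V\).

We will repeatedly use the following fact. A uniformly random linear map to
\(\F_q^a\) from a space of dimension greater than \(a\) is onto with probability
at least \(1/2\). Indeed, there are fewer than \(q^a\) hyperplanes, and each
contains the image with probability at most \(q^{-a-1}\).

\subsection{Kernels of small type}

When the type is small, a short list of linear functions of the header is
enough to name the blocks. The translation step is the one used for universal
sets in \cite[Lemma 9]{KLSS}.

\begin{lemma}[Catching the small types]
\label{lem:small}
There is a subset of \(\F_q^{\ell+k}\) of density \(O(\delta\ln^2\ell)\) that
catches every \(k\)-dimensional subspace of type less than \(r\).
\end{lemma}

\begin{proof}
The space \(\F_q^s\) has at most \(q^{s^2}\) subspaces. Choose
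\(\lceil s^2\log_2q\rceil+1\) independent uniformly random linear maps
\(\F_q^s\to\F_q^{k-r}\). By a union bound, with positive probability every
subspace of dimension greater than \(k-r\) is mapped onto \(\F_q^{k-r}\) by one
of them. Fix such a list \(\Psi\).

Fix distinct \(j_1,\dots,j_J\in\F_q^{k-r}\). By \eqref{eq:room}, we can also fix
disjoint blocks \(B_1,\dots,B_J\), each consisting of \(b\) coordinates of
\(Z\). For \(\psi\in\Psi\), let
\[
 S_\psi:=\{(w,z):\ \psi(w)=j_i\text{ and }z_{B_i}\in K\text{ for some }i\}.
\]
Each header allows at most one \(i\), so \(S_\psi\) has density at most
\(\delta\). The union of these sets has density \(O(\delta\ln^2\ell)\).

Let \(V\) have type less than \(r\). Then \(\dim W>k-r\), so
\(\psi(W)=\F_q^{k-r}\) for some \(\psi\in\Psi\). The sets
\[
 F_i:=\{(w,z)\in V:\psi(w)=j_i\},\qquad 1\le i\le J,
\]
are disjoint flats of dimension \(r\). The projection of \(F_i\) to the block
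\(B_i\) is a flat of dimension at most \(r\), so it has a translate inside
\(K\). Choose \(y\in Z\) whose block \(B_i\) performs this translation, for
every \(i\). Then all the flats \(F_i+(0,y)\) lie in \(S_\psi\) and in the coset
\(V+(0,y)\).
\end{proof}

\subsection{Kernels of large type}

When the type is large, many points of a coset share a header, and we separate
them by a random linear label. The translation that moves the flats into \(K\)
must now preserve these labels. Inequality \eqref{eq:room} leaves room for this.

\begin{lemma}[Catching one large type]
\label{lem:large}
For all sufficiently large \(\ell\) and every \(r\le d\le k\), there is a subset
of \(\F_q^{\ell+k}\) of density at most \(2\delta\) that catches every
\(k\)-dimensional subspace of type \(d\).
\end{lemma}

\begin{proof}
For every header \(w\in\F_q^s\) and every \(j\in\F_q^{d-r}\), choose linear maps
and a vector
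\[
 \chi_w:Z\to\F_q^{d-r},
 \qquad
 \pi_{w,j}:Z\to\F_q^b,
 \qquad
 a_{w,j}\in\F_q^b,
\]
all uniformly and independently. Define
\[
 S_d:=\{(w,z):\ \pi_{w,j}(z)+a_{w,j}\in K\text{ for }j=\chi_w(z)\}.
\]
Each point lies in \(S_d\) with probability \(\delta\). By Markov's inequality,
\(S_d\) has density at most \(2\delta\) with probability at least \(1/2\).

Fix \(V\) of type \(d\), a coset \(\Gamma\) of \(W\) in \(\F_q^s\), and a coset
\(C\) of \(V\) whose set of headers is \(\Gamma\). For each \(w\in\Gamma\), the
set \(C_w:=\{z:(w,z)\in C\}\) is a coset of \(V'\). We describe an event of
probability at least \(1/6\) on which \(S_d\) catches \(V\).

First reveal the maps \(\chi_w\) with \(w\in\Gamma\). Call \(w\) {\it good} if
\(\chi_w(V')=\F_q^{d-r}\). Since \(d>d-r\), each \(w\) is good with probability
at least \(1/2\). By Markov's inequality, with probability at least \(1/3\), at
least a quarter of the headers in \(\Gamma\) are good. Suppose that this
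happens. For good \(w\) and any \(j\), the set
\[
 F_{w,j}:=\{z\in C_w:\chi_w(z)=j\}
\]
is a flat of dimension \(r\). The number of such pairs \((w,j)\) is at least
\[
 \tfrac14q^{k-d}q^{d-r}\ge J.
\]
Let \(\mathcal P\) consist of the first \(J\) of them in some fixed order. Also
put
\[
 Z_0:=\bigcap_{w\in\Gamma}\ker\chi_w.
\]
The codimension of \(Z_0\) in \(Z\) is at most \(q^{k-d}(d-r)\le q^{k-r}\).
Hence \(\dim Z_0>Jb\), by \eqref{eq:room}.

Next reveal the maps \(\pi_{w,j}\) with \((w,j)\in\mathcal P\). They are
independent of everything revealed so far. Therefore
\[
 Z_0\to(\F_q^b)^{\mathcal P},
 \qquad
 y\mapsto(\pi_{w,j}(y))_{(w,j)\in\mathcal P},
\]
is a uniformly random linear map, and it is onto with probability at least
\(1/2\). Suppose that it is onto. Each set \(\pi_{w,j}(F_{w,j})+a_{w,j}\) is a
flat of dimension at most \(r\), and so has a translate inside \(K\). We can
therefore choose a single \(y\in Z_0\) such that
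\[
 \pi_{w,j}(F_{w,j}+y)+a_{w,j}\subseteq K
 \qquad\text{for all }(w,j)\in\mathcal P.
\]
Since \(y\in Z_0\), the map \(\chi_w\) still equals \(j\) on \(F_{w,j}+y\). Thus
the \(J\) disjoint flats \(\{w\}\times(F_{w,j}+y)\) lie in \(S_d\). They also
lie in the coset \(C+(0,y)\), so \(S_d\) catches \(V\).

The event just described depends only on choices indexed by headers in
\(\Gamma\). There are \(q^{s-k+d}\ge\ell^2\) disjoint cosets \(\Gamma\), and the
corresponding events are independent. Hence
\[
 \Pr[S_d\text{ does not catch }V]\le(5/6)^{\ell^2}.
\]
The number of subspaces \(V\) is at most \(q^{k(\ell+k)}=e^{O(\ell\ln\ell)}\).
So, with probability \(1-o(1)\) uniformly in \(d\), the set \(S_d\) catches all
subspaces of type \(d\). Some outcome has both required properties.
\end{proof}

\subsection{The leading constant}

We now combine the types. Their number is small enough to be absorbed by the
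factor \(\ell^{-\eta}\) in the density of \(K\).

\begin{theorem}[One key set for all linear maps]
\label{thm:every}
Fix a prime power \(q\) and \(\varepsilon>0\). For all sufficiently large
\(\ell\) and every \(u\ge\ell+\log_q\ell\), there is a set \(S\subseteq\F_q^u\)
of size \(n=q^\ell\) such that every linear map \(h:\F_q^u\to\F_q^\ell\)
satisfies
\[
 \M(S,h)\ge(\kappa_q-\varepsilon)\frac{\ell}{\ln\ell}.
\]
\end{theorem}

\begin{proof}
Choose \(\rho\) and \(\eta\) so that
\(\rho(1-\eta)/(1+\eta)>\kappa_q-\varepsilon\). Let
\(S\subseteq\F_q^{\ell+k}\) be the union of the set from Lemma~\ref{lem:small}
and the sets from Lemma~\ref{lem:large} for \(r\le d\le k\). By
\eqref{eq:parameters}, \(q^k\le\ell\) for large \(\ell\). Therefore
\[
 |S|=O(\delta\ln^2\ell)\,q^{\ell+k}=O(\ell^{-\eta}\ln^2\ell)\,n=o(n).
\]
Add arbitrary points of \(\F_q^{\ell+k}\) until \(|S|=n\).

Since \(\ell+k\le u\), we may regard \(\F_q^{\ell+k}\) as a subspace of
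\(\F_q^u\). The restriction of any linear map \(h\) to this subspace vanishes on
some \(k\)-dimensional subspace \(V\). The set \(S\) catches \(V\), and \(h\) is
constant on each coset of \(V\). Hence \(\M(S,h)\ge Jq^r\), and
\eqref{eq:parameters} completes the proof.
\end{proof}

\begin{corollary}[The leading constant over a fixed field]
\label{cor:constant}
For every fixed prime power \(q\), both \(\Mb_q(\ell)\) and \(\Mr_q(\ell)\)
equal
\[
 (c_q+o(1))\frac{\ln n}{\ln\ln n}
\]
as \(\ell\to\infty\), where
\[
 \max\left\{\frac{q-1}{\log_2q},\ \frac{q-1}{\ln q}-1\right\}
 \le c_q\le\frac{q-1}{\ln q}.
\]
Moreover, \(c_2=1\), and \(c_q>1\) for every \(q\ge3\).
\end{corollary}

\begin{proof}
For fixed \(q\), we have \(\ln n/\ln\ln n=(1+o(1))\ell\ln q/\ln\ell\). The
asymptotic formula thus follows from \eqref{eq:upper},
Theorem~\ref{thm:every} and \(\Mb_q(\ell)\le\Mr_q(\ell)\). The bounds on \(c_q\)
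are Proposition~\ref{prop:kappa} divided by \(\ln q\). They give \(c_2\ge1\),
and Bshouty's bound \(\Mr_2(\ell)\le(1+o(1))\ln n/\ln\ln n\) from~\cite{Bshouty}
gives \(c_2\le1\). For \(q\ge3\), we have \(2^{q-1}>q\), so \(c_q>1\).
\end{proof}

\begin{remark}[Where the binary argument uses the field]
The potential method of~\cite{JKZ,Bshouty} adds one random vector to the kernel
at a time. Over \(\F_q\), this merges the \(q\) partial buckets along a random
line, and the points of such a line are only pairwise independent. When \(q=2\),
a line has two points, so nothing more is needed. When \(q\ge3\), the remaining
points are determined by the first two, and the quadratic examples of
Section~\ref{sec:kakeya} exploit this dependence.
\end{remark}

\section{Conclusion}

Over a fixed field, the worst-case maximum load of linear hashing is
\[
 (\kappa_q+o(1))\frac{\ell}{\ln\ell},
\]
whether the map is drawn at random or chosen with full knowledge of the keys.
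Full independence gives the same expression with \(\ln q\) in place of
\(\kappa_q\). The two constants agree only for \(q=2\), and their ratio is
asymptotic to \(q/\ln q\) as \(q\) grows.

We have not found the exact value of \(\kappa_q\) for any \(q\ge3\), and we have
no matching second-order lower bound for those fixed fields. By
Corollary~\ref{cor:constant}, any improved bound on the leading constant for
hashing is an improved bound on the Kakeya exponent \eqref{eq:kappa}, and
conversely.

\newpage
\appendix

\section{Maximum-load bounds for \(m\) keys and growing fields}
\label{app:growing}

When only a random map has to be defeated, the name of the block can be written
directly into the key. This gives a simpler construction with no hidden
dependence on \(q\). Put
\[
 \gamma_q:=\prod_{i\ge1}(1-q^{-i}),
 \qquad\text{so that}\qquad
 \gamma_q\ge\max\left\{0.28,\ 1-\frac1{q-1}\right\}.
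\]

\begin{lemma}[Keys with explicit labels]
\label{lem:labels}
Let \(r\ge1\), \(1\le b\le\ell\) and \(J:=\lfloor\ell/b\rfloor\). Let
\(f:\F_q^{b\times r}\to\F_q^b\), and let \(K_t\subseteq\F_q^b\) for
\(t\in\F_q^r\). For a uniformly random \(b\times r\) matrix \(A\), put
\[
 X:=|\{t:f(A)-At\in K_t\}|.
\]
There is a set \(S\subseteq\F_q^{\ell+J(r+1)}\) of size \(nJ\sum_t\delta(K_t)\)
with the following property. For a uniformly random linear map \(h\) to
\(\F_q^\ell\), conditioned on an event of probability at least \(\gamma_q\), the
maximum load \(\M(S,h)\) is at least a sum of \(J\) independent copies of \(X\).
\end{lemma}

\begin{proof}
Write the universe as the direct sum of \(\F_q^\ell\) and \(J\) copies of
\(\F_q^{1+r}\). Let \(x(z,j,t)\) be the vector with \(z\) in the first summand,
\((1,t)\) in the \(j\)-th copy, and zero elsewhere. Fix disjoint blocks
\(B_1,\dots,B_J\) of \(b\) coordinates of \(\F_q^\ell\), and let
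\[
 S:=\{x(z,j,t):z_{B_j}\in K_t\}.
\]
This set has the stated size.

With probability at least \(\gamma_q\), the restriction of \(h\) to the first
summand is invertible. Condition on this restriction and compose \(h\) with its
inverse, which only renames the bins. Then
\[
 h(x(z,j,t))=z+v_j+A_jt,
\]
where the vectors \(v_j\) and the \(\ell\times r\) matrices \(A_j\) are
independent and uniform. Let \(A_j'\) consist of the rows of \(A_j\) in \(B_j\),
and choose a bin \(y\) with
\[
 y_{B_j}=(v_j)_{B_j}+f(A_j')\qquad\text{for all }j.
\]
For each pair \((j,t)\), the vector \(x(z,j,t)\) with \(z=y-v_j-A_jt\) is sent
to \(y\). It is a key exactly when \(f(A_j')-A_j't\in K_t\). The matrices
\(A_j'\) are independent copies of \(A\), so the lemma follows.
\end{proof}

Let \(\Mr_q(\ell,m)\) be the supremum of \(\E_h[\M(S,h)]\) over all \(u\) and
all \(S\subseteq\F_q^u\) of size \(m\). It is nondecreasing in \(m\).

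\begin{theorem}[Uniform bounds for \(m\) keys]
\label{thm:uniform}
Let \(q\ge3\) and \(m=\lambda n\), where \(n=q^\ell\). Define \(L\) by
\(Le^L=q\ell/\lambda\), and assume that \(L\ge1\). Then
\[
 \left(1-\frac{5L}{q}-\frac{qL}{\ell}\right)\frac{q\ell}{L}
 \le\Mr_q(\ell,m)\le
 \left(1+\frac1L\right)\frac{q\ell}{L}.
\]
If also \(L\le\ell/4\), then \(\Mr_q(\ell,m)\ge q\ell/(24L)\).
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper}, with \(\beta=e^L\) and \(\kappa_q\le q\), gives
\[
 L\,\E[\M(S,h)]\le q\ell+\lambda e^L=q\ell\left(1+\frac1L\right).
\]

For the first lower bound we may assume that its left-hand side is positive.
Then \(b:=\lceil qL\rceil\le\ell\). Apply Lemma~\ref{lem:labels} with \(r=2\),
let \(f\) take the norm of each row, and put
\[
 K_t:=\bigl(\F_q\setminus\{-\Nm(w_t)\}\bigr)^b,
\]
with \(w_t\) as in \eqref{eq:norm}. Then \(\delta(K_t)\le e^{-L}\), so
\[
 |S|\le n\frac{\ell}{qL}q^2e^{-L}=m.
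\]
By \eqref{eq:norm}, \(f(A)-At\notin K_t\) only when some row of \(A\) equals
\(w_t\). Hence \(\E[X]\ge q^2-b\ge q^2(1-2L/q)\). Also,
\[
 J\ge\frac{\ell}{qL+1}-1
 \ge\frac{\ell}{qL}\left(1-\frac1{qL}-\frac{qL}{\ell}\right),
 \qquad
 \gamma_q\ge1-\frac2q.
\]
Since \(\E[\M(S,h)]\ge\gamma_qJ\,\E[X]\) and \(L\ge1\), the first lower bound
follows.

For the second, take \(r=1\) and \(b:=\lceil3L\rceil\le4L\le\ell\), and let
\(f\) square each entry. Put \(K_0:=\emptyset\), and put
\(K_t:=\{a^2-at:a\in\F_q\}^b\) for \(t\ne0\). For \(t\ne0\), the map
\(a\mapsto a^2-at\) has at most \((q+1)/2\le2q/3\) values. Thus
\(\delta(K_t)\le(2/3)^{3L}\le e^{-L}\), and \(|S|\le nJqe^{-L}\le m\). Here
\(X=q-1\) always, and \(J\ge\ell/(8L)\). Therefore
\[
 \E[\M(S,h)]\ge\gamma_q(q-1)J\ge(q-2)J\ge\frac{q\ell}{24L}.\qedhere
\]
\end{proof}

\begin{corollary}[Second order over growing fields]
\label{cor:second}
If \(\ell\to\infty\) and \((\ln\ell)^2\le q\le\ell/(\ln\ell)^2\), then
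\[
 \Mr_q(\ell)=\left(1+\frac{\ln\ln(q\ell)+O(1)}{\ln(q\ell)}\right)
 \frac{q\ell}{\ln(q\ell)}.
\]
\end{corollary}

\begin{proof}
Put \(\Lambda:=\ln(q\ell)\), so that \(\ln\ell\le\Lambda\le2\ln\ell\). For
\(\lambda=1\), we have \(L=\Lambda-\ln\Lambda+o(1)\). Each of \(1/L\), \(L/q\)
and \(qL/\ell\) is \(O(1/\Lambda)\). Theorem~\ref{thm:uniform} gives
\(\Mr_q(\ell)=(1+O(1/\Lambda))q\ell/L\), and expanding \(1/L\) proves the claim.
\end{proof}

\section{Two-sided balance in the dense regime}
\label{app:dense}

In the dense regime each key needs only a small bias toward the chosen bin. We
obtain such a bias from a quadratic form in many variables.

\begin{theorem}[The threshold for balance]
\label{thm:dense}
Let \(q\) be a prime power, let \(0<\tau\le1/2\), and let \(h\) be a uniformly
random linear map to \(\F_q^\ell\). For a key set \(S\), write
\(\lambda:=|S|/q^\ell\).
\begin{enumerate}
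\item If \(\lambda\ge400(q-1)\ell/\tau^2\), then \(h\) is \(\tau\)-balanced with
probability at least \(4/5\).
\item If \(\ell\) is sufficiently large in terms of \(q\) and \(\tau\), there is
a set \(S\) with \(\lambda\ge(q-1)\ell/(4\tau^2)\) for which
\(\Pr[\M(S,h)>(1+\tau)\lambda]\ge1/4\).
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, let \(\theta:=\sqrt{(q-1)\ell/\lambda}\le\tau/20\). Apply
Proposition~\ref{prop:upper} to the fullest bin with \(\beta=e^\theta\), and to
the emptiest bin with \(\beta=e^{-\theta}\). Add the two inequalities, and use
\(e^\theta+e^{-\theta}-2\le2\theta^2\) and \(\kappa_q\ell\le\lambda\theta^2\).
This gives
\[
 \E\left[\max_y\Load_h(y)-\min_y\Load_h(y)\right]
 \le4\theta\lambda\le\frac{\tau\lambda}{5}.
\]
The average load lies between the two extremes, so Markov's inequality proves
the claim.

For the second part, let \(\Phi\) be the standard normal distribution function,
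and put \(\sigma:=1.4\tau\). Since \(\Phi\) is concave on \([0,\infty)\) and
\(\Phi(0.7)>3/4\), we have \(2\Phi(\sigma)>1+\tau\). For an integer \(k\), let
\[
 r:=2k,
 \qquad
 Q(a):=\sum_{i=1}^ka_ia_{k+i},
 \qquad
 b:=\left\lceil\frac{\sigma^2q^{2k}}{q-1}\right\rceil.
\]
We have \(Q(a)-at+Q(t)=\sum_{i=1}^k(a_i-t_{k+i})(a_{k+i}-t_i)\). Hence, for a
uniform row vector \(a\),
\[
 \Pr[Q(a)-at=-Q(t)]=\frac1q+\left(1-\frac1q\right)q^{-k}=:p.
\]
Let \(f\) apply \(Q\) to each row. Let \(K_t\) consist of the vectors in
\(\F_q^b\) with at least \(b/q\) coordinates equal to \(-Q(t)\). For every
\(t\),
\begin{align*}
 \delta(K_t)&=\Pr[\operatorname{Bin}(b,1/q)\ge b/q]=:\alpha,\\
 \Pr[f(A)-At\in K_t]&=\Pr[\operatorname{Bin}(b,p)\ge b/q]=:\alpha'.
\end{align*}
As \(k\to\infty\), we have \((bp-b/q)/\sqrt{bp(1-p)}\to\sigma\). The central
limit theorem gives \(\alpha\to1/2\) and \(\alpha'\to\Phi(\sigma)\). Since
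\(2\sigma^2<4\tau^2\), we can fix \(k\) so that
\[
 \alpha'>(1+\tau)\alpha
 \qquad\text{and}\qquad
 \frac{q^r\alpha}{b}>\frac{q-1}{4\tau^2}.
\]

Now apply Lemma~\ref{lem:labels}, and let \(\ell\to\infty\). The average load is
\(\lambda=Jq^r\alpha\), which is at least \((q-1)\ell/(4\tau^2)\) for large
\(\ell\). The variable \(X\) has mean \(q^r\alpha'\). By the law of large
numbers, a sum of \(J\) independent copies of \(X\) exceeds \((1+\tau)\lambda\)
with probability \(1-o(1)\). Therefore
\[
 \Pr[\M(S,h)>(1+\tau)\lambda]\ge\gamma_q-o(1)\ge\frac14.\qedhere
\]
\end{proof}

\end{document}
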